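# Iteration complexity of nonlinear rescaling vs. smoothing in linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which Nonlinear Rescaling (NR) multipliers methods in a two-parameter family solve Linear Programming (LP) problems in a polynomial number of steps. A step is one exact unconstrained minimization followed by the multipliers update, and the start is a positive dual feasible vector. The scaling parameters are $k_s\lambda_i^{-\alpha}$ with $\alpha\ge0$. The derivative of the transformation grows like $|t|^\beta$ at $-\infty$ and decays at least like a power at $+\infty$.

With $k_s=2^s$ the method is polynomial if and only if $\alpha\beta\ge1$. Therefore dynamic scaling together with quadratic growth, $\alpha=\beta=1$, is the only choice in the family that can be polynomial and have bounded curvature.

For $\alpha\beta<1$ the method needs exponentially many steps on a nondegenerate LP with $n$ variables, $2n$ constraints and integer data of magnitude $n^{O(1)}$. This holds for every nondecreasing sequence $k_s\ge1$ with bounded first term and bounded ratios. The Log-Sigmoid method with dynamic scaling, a quadratic branch and $k_s=2^s$ solves this LP to accuracy $\varepsilon$ in $O(\log n+\log^*\varepsilon^{-1})$ steps. If either of the first two ingredients is removed, the number of steps is at least a tower of twos of height $n$.

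We also prove convergence on degenerate LP, with exact asymptotic rates, for dynamic scaling with a regularly decaying derivative and for fixed common scaling without any growth or decay condition.

**Key words.** nonlinear rescaling – smoothing technique – multipliers method – dynamic scaling – Log-Sigmoid transformation – iteration complexity – linear programming

## 1. Introduction

A smoothing method replaces the constraints by a smooth penalty and drives a scaling parameter to infinity. An NR method also weights each penalty term by a Lagrange multiplier, which is updated after every minimization. Near a nondegenerate solution the update is an advantage: it gives linear convergence with a fixed scaling parameter [6], [12].

R. Polyak [13] turned smoothing functions into NR methods by means of two devices. The first is the *dynamic scaling* of Tseng and Bertsekas [18], which makes each scaling parameter inversely proportional to its multiplier. The second is the *quadratic branch* [4], which replaces the transformation by a parabola on the infeasible side. Without the branch a Log-Sigmoid (LS) multiplier can fall almost to zero in one step but can at most double, and Polyak warned that this might harm convergence. He proved quadratic convergence for LP with a unique dual solution, observed it on all his LP test problems, and named complexity among the issues for further research.

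Convergence for convex problems has been studied in [9], [14], [18] for common scaling and in [2], [5], [13], [17] for dynamic scaling. Quadratic rates for LP were obtained for particular transformations in [2], [13], [18]. Powell [15] proved primal convergence for the logarithmic Modified Barrier Function (MBF) method on LP. Global estimates are available for Bregman proximal methods [7], [10] and for regularized kernels [2]. These results do not say whether the two devices are needed, or whether updating the multipliers can make a smoothing method much slower.

Our first contribution is a lower bound. It is attained on explicit nondegenerate LP problems with $n$ variables and integer data of magnitude $n^{O(1)}$, from the usual start $\lambda^0=(1,\dots,1)$. Table 1 shows the outcome for the LS, Chen–Harker–Kanzow–Smale (CHKS), exponential and MBF transformations. Here $q>1$ is a constant,
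$$\mathrm{tow}(0)=\mathrm{pen}(0)=1,\qquad \mathrm{tow}(j+1)=2^{\mathrm{tow}(j)},\qquad \mathrm{pen}(j+1)=\mathrm{tow}(\mathrm{pen}(j)),$$
and $\log^*t=\min\{j:\mathrm{tow}(j)\ge t\}$.

**Table 1.** Number of exact minimizations needed to reach dual accuracy $\varepsilon\le1/4$ on these problems, for $k_s=2^s$ and large $n$

| Transformation | Common scaling | Dynamic scaling |
|---|---|---|
| LS | $\ge\mathrm{tow}(n)$ | $\ge\mathrm{pen}(n)$ |
| CHKS | $\ge q^n$ | $\ge\mathrm{tow}(n)$ |
| LS or exponential, with quadratic branch | $\ge\mathrm{tow}(n)$ | $O(\log n+\log^*\varepsilon^{-1})$ |
| CHKS or MBF, with quadratic branch | $\ge q^n$ | $O(\log n+\log\log\varepsilon^{-1})$ |

If the multipliers are never updated, the transformations in the last two rows need only $O(\log(n/\varepsilon))$ minimizations. Thus the update can turn a logarithmic number of steps into a non-elementary one.

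Our second contribution is the complementary upper bound. It holds for every LP with a nonempty bounded primal optimal set and any positive dual feasible start. For transformations with power growth and at least power decay, the two bounds give the criterion $\alpha\beta\ge1$ and single out the design of [13].

Our third contribution concerns convergence on the same class of LP, with no uniqueness or nondegeneracy assumption. With dynamic scaling and a regularly decaying derivative, the quadratic branch is not needed for convergence, and we find the exact asymptotic rate. With fixed common scaling, every twice continuously differentiable transformation with $\psi'>0$ and $\psi''<0$ gives convergence to a strictly complementary pair. This includes LS, to which the earlier proofs do not apply [13, Sect. 5].

Chains in which each stage lasts much longer than the previous one were used by Li, Wei, Chi and Chen [11] for softmax policy gradient. Related lower bounds for potential games appear in [1]. We borrow the chain idea. Those results concern explicit steps on nonconvex problems, while ours concern exact proximal steps on an LP.

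Sections 2–4 contain the assumptions, the transformations and the method. The lower and upper bounds are proved in Sects. 5 and 6 and combined in Sect. 7. Section 8 deals with convergence, and Sect. 9 with the remaining questions.

## 2. Statement of the problem and basic assumptions

Let $A\in\mathbb R^{m\times n}$, $a\in\mathbb R^n$, $b\in\mathbb R^m$ and $c(x)=Ax-b$. We consider the pair
$$X^*=\mathrm{Argmin}\{(a,x)\mid c(x)\ge0\},\tag{1}$$
$$L^*=\mathrm{Argmax}\{(b,\lambda)\mid A^T\lambda=a,\ \lambda\ge0\}.\tag{2}$$
The following assumptions hold throughout.

**A.** $X^*\ne\emptyset$ and $\operatorname{rank}A=n$.

**B.** A vector $\lambda^0\in\mathbb R^m_{++}$ with $A^T\lambda^0=a$ is given.

Assumption A and the existence of such a vector together mean that $X^*$ is nonempty and bounded. We write $\|\cdot\|$ for the maximum norm and put $e=(1,\dots,1)$. The accuracy of a dual feasible $\lambda$ is
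$$\Delta(\lambda)=(a,x^*)-(b,\lambda)=(c(x^*),\lambda),\qquad x^*\in X^*.$$

A *circuit* of a subspace of $\mathbb R^m$ is a nonzero vector in it with minimal support. Up to scaling there are finitely many circuits. Every vector $z$ of the subspace is a sum of at most $m$ circuits $\zeta$ that are *conformal* to $z$, i.e. $\zeta_iz_i>0$ whenever $\zeta_i\ne0$ [16]. In such a sum $|\zeta_i|\le|z_i|$.

A *basic point* is the solution of $n$ linearly independent equations $c_i(x)=0$. It need not be feasible.

We fix $0<\delta\le1\le\Gamma$ such that
$$(b,\zeta)\ge\delta\|\zeta\|\quad\text{for each circuit }\zeta\text{ of }\ker A^T\text{ with }(b,\zeta)>0,\tag{3}$$
$$(n+1)\delta\le|c_i(\hat x)|\le\Gamma\quad\text{for each basic point }\hat x\text{ and each }i\text{ with }c_i(\hat x)\ne0,\tag{4}$$
and put
$$R=\max\{1,\ \|\lambda^0\|+\Delta(\lambda^0)/\delta\},\qquad L=\log_2(2m\Gamma R/\delta).\tag{5}$$
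Suppose the data are integer and $H$ is the largest absolute value of a subdeterminant of $[A\ b]$. By Cramer's rule we can take $\Gamma=H$ and $\delta=((n+1)H)^{-1}$. Then $L$ is bounded by a polynomial in the bit length of $A,a,b,\lambda^0$.

## 3. Transformations and their growth

We write $h=\psi'$ for the derivative of a transformation $\psi:\mathbb R\to\mathbb R$. We always assume

**A1.** $\psi\in C^2$, $\psi(0)=0$, $h(0)=1$;

**A2.** $h(t)>0$ and $h'(t)<0$ for all $t$.

The complexity results concern transformations for which there are $C_0\ge1$, $\gamma>0$ and $\beta\ge0$ such that, for all $t\ge1$,

**A3.** $h(t)\le C_0t^{-\gamma}$;

**A4.** $C_0^{-1}t^\beta\le h(-t)\le C_0t^\beta$.

Two stronger forms of A3 are used where stated:

**A5** (exponential decay). $h(t)\le C_0\exp(-\gamma t)$ for $t\ge1$;

**A6** (regular decay). $h(\omega t)\le C_0\omega^{-\gamma}h(t)$ for $t,\omega\ge1$.

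A transformation obtained directly from a smoothing function [13, Sect. 8] is bounded above and has a bounded derivative. Since $th(t)\le\psi(t)$ for $t\ge0$, it satisfies A3 with $\gamma=1$, and it satisfies A4 with $\beta=0$. The main examples are
$$\text{LS: }\ h(t)=\frac2{1+\exp t},\qquad \text{CHKS: }\ h(t)=1-\frac t{\sqrt{t^2+4\nu}},\quad \nu>0.$$

To attach a *quadratic branch* is to replace $\psi$, to the left of a point $t_0<0$, by its second order Taylor polynomial at $t_0$. Apply this to LS, CHKS, the exponential transformation $1-\exp(-t)$, or the MBF transformations $\ln(1+t)$, $t/(1+t)$ and $2(\sqrt{1+t}-1)$. In each case the result satisfies A1–A4 with $\beta=1$ and has bounded $\psi''$.

All six named examples satisfy A6. The LS and exponential ones also satisfy A5.

## 4. NR multipliers method and its basic properties

The Lagrangian of the rescaled problem is
$$\mathcal L(x,\lambda,\mathbf k)=(a,x)-\sum_{i=1}^m\lambda_ik_i^{-1}\psi(k_ic_i(x)).$$
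Given $\alpha\ge0$ and numbers $0<k_0\le k_1\le\cdots$, the NR method is
$$k_i^s=k_s(\lambda_i^s)^{-\alpha},\tag{6}$$
$$x^{s+1}=\operatorname{argmin}\{\mathcal L(x,\lambda^s,\mathbf k^s)\mid x\in\mathbb R^n\},\tag{7}$$
$$\lambda_i^{s+1}=\lambda_i^s\,h\big(k_i^sc_i(x^{s+1})\big).\tag{8}$$
The value $\alpha=0$ gives common scaling and $\alpha=1$ gives dynamic scaling. We put $\Delta_s=\Delta(\lambda^s)$. If the starting vector is positive but not dual feasible and $x^1$ exists, then $\lambda^1$ satisfies B and can serve as the start.

The main tool in the next lemma is the sign pattern of (8). Arguments of this kind are familiar from weighted least squares and affine scaling [3], [19].

**Lemma 1.** *The method (6)–(8) is well defined, and all $\lambda^s$ are positive and dual feasible. Moreover:*

1) *We have*
$$\Delta_s-\Delta_{s+1}\ge\delta\|\lambda^{s+1}-\lambda^s\|.\tag{9}$$
*Hence $\|\lambda^s\|\le R$, the limit $\bar\lambda=\lim\lambda^s$ exists, and $\delta\|\bar\lambda-\lambda^s\|\le(b,\bar\lambda-\lambda^s)$.*

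2) *The point $x^{s+1}$ is a convex combination of basic points, so $\|c(x^{s+1})\|\le\Gamma$. There is a basic point $\hat x$ such that*
$$c_i(\hat x)>0\Rightarrow c_i(x^{s+1})\ge\delta,\qquad c_i(\hat x)<0\Rightarrow c_i(x^{s+1})\le-\delta,\tag{10}$$
*and, with $\max\emptyset=0$,*
$$(a,\hat x)-(b,\lambda^{s+1})\le m\Gamma\max\{\lambda_i^{s+1}\mid c_i(x^{s+1})\ge\delta\}.\tag{11}$$

3) *If $\bar\lambda_i>0$, then for some $C$ and all large $s$*
$$k_sR^{-\alpha}|c_i(x^{s+1})|\le k_i^s|c_i(x^{s+1})|\le C|\lambda_i^{s+1}-\lambda_i^s|.\tag{12}$$

*Proof.* Let $\lambda^s$ be positive and dual feasible. With $t_i=k_i^sc_i(x)$ we have
$$\mathcal L(x,\lambda^s,\mathbf k^s)=(b,\lambda^s)+\sum_i\lambda_i^s(k_i^s)^{-1}(t_i-\psi(t_i)).$$
The function $t-\psi(t)$ is strictly convex with a minimum at $0$, and $\operatorname{rank}A=n$. So $x^{s+1}$ exists and is unique. Its optimality condition is $A^T\lambda^{s+1}=a$.

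Put $z=\lambda^{s+1}-\lambda^s\in\ker A^T$ and $g=c(x^{s+1})$. By (8), $\operatorname{sign}z_i=-\operatorname{sign}g_i$.

1) For a circuit $\zeta$ of $\ker A^T$ conformal to $z$ we have $(b,\zeta)=-(g,\zeta)>0$. Summing (3) over a conformal decomposition of $z$ gives (9). The other claims follow by summing (9) over $s$.

2) Let $\Pi$ be the polyhedron defined by $c_i(x)\ge0$, $c_i(x)\le0$ or $c_i(x)=0$ according as $g_i$ is positive, negative or zero. For a recession direction $r$ of $\Pi$,
$$0=(z,Ar)=-\sum_i|z_i|\,|(Ar)_i|.$$
Also $(Ar)_i=0$ when $z_i=0$. Hence $Ar=0$, so $r=0$ and $\Pi$ is a polytope.

The vertices of $\Pi$ are basic points, and $x^{s+1}$ is a convex combination of at most $n+1$ of them. Let $\hat x$ have weight at least $1/(n+1)$. No $c_i$ changes sign on $\Pi$, so (4) gives (10). The left side of (11) equals $(c(\hat x),\lambda^{s+1})$, so (11) follows from (4) and (10).

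3) We have $h(k_i^sg_i)-1=z_i/\lambda_i^s\to0$, and $h$ has a Lipschitz inverse near $1$. The first inequality in (12) follows from $\lambda_i^s\le R$. ∎

## 5. Lower bounds for the number of steps

For integers $n,N\ge2$ consider the problem
$$\min\ 2n\Big(N\sum_{i=1}^nx_i+x_n\Big)\tag{$\mathcal P_{n,N}$}$$
subject to
$$c_i(x)=2nNx_i\ge0,\qquad c_{n+i}(x)=2n(x_i-x_{i-1}+1)\ge0,\qquad i=1,\dots,n,$$
where $x_0=n+1$ is a constant. Its unique solution is $x_i^*=n+1-i$.

We write $u_i=\lambda_i$ and $v_i=\lambda_{n+i}$, and set $v_{n+1}=1$. The dual equations are
$$Nu_i+v_i-v_{i+1}=N,\qquad i=1,\dots,n.\tag{13}$$
So $\lambda^0=e$ is dual feasible. The dual solution is $u^*=0$, $v_i^*=(n+1-i)N+1$. It is unique, the active constraints are linearly independent, and strict complementarity holds.

**Theorem 1.** *Let $\psi$ satisfy A1–A4, let $\alpha\beta<1$ and $K\ge2$. There are integers $p,n_0$ and a number $q>1$, depending only on $\psi,\alpha,K$, with the following property. Let $n\ge n_0$ and $N\ge n^p$. Apply (6)–(8) to $\mathcal P_{n,N}$ with $\lambda^0=e$ and any sequence satisfying*
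$$1\le k_0\le K,\qquad k_s\le k_{s+1}\le Kk_s.\tag{14}$$
*Then*
$$\min_ic_i(x^s)\le-1\quad\text{and}\quad\Delta_s\ge nN\qquad\text{for }1\le s\le T,\tag{15}$$
*where one can take*

1) *$T=q^n$ in all cases;*

2) *$T=\mathrm{tow}(n)$ if $\alpha>0$ and $\beta=0$, or if $\alpha=0$, A5 holds and $k_s\ge2^s$ for all $s$;*

3) *$T=\mathrm{pen}(n)$ if $\alpha>0$ and A5 holds.*

The sequence in (14) may be constant, geometric or chosen adaptively.

The multipliers $v_1,\dots,v_n$ must all become large. The next lemma shows that while $v_j$ is still small, all later ones are pushed down. Fix $\eta\in(0,1/4]$ with
$$h(1)<\frac{1-\eta}{1+\eta},\qquad h(-1)>\frac{1+\eta}{1-\eta},$$
and let
$$T_j=\sup\{T\in\mathbb Z_+\mid v_j^s\le\eta N\text{ for all }s\le T\}.$$

**Lemma 2.** *Let $\lambda^0=e$, $k_0\ge1$, $\eta N\ge1$ and $nN\ge2(5/4)^\alpha$. Then*

a) *$c_{n+i}(x^{s+1})\ge-2n^2$ for all $i$ and $s$;*

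b) *if $s<T_j$, then $|x_i^{s+1}|\le1/4$ for $i\ge j$, and $c_{n+i}(x^{s+1})\ge n$ for $i>j$.*

*In particular, $T_1\le\dots\le T_n$.*

*Proof.* a) Let $\hat x$ be a basic point. Put $y_i=\hat x_i-x_i^*$ and $y_0=0$, so that $c_{n+i}(\hat x)=2n(y_i-y_{i-1})$. Those defining equations of $\hat x$ that have the form $c_{n+i}=0$ split $\{0,\dots,n\}$ into intervals on which $y$ is constant.

Each interval contains $0$ or an index $l$ with $c_l(\hat x)=0$, since the defining equations have only one solution. In the second case $y_l=-x_l^*$. Thus all $y_i$ are integers in $[-n,0]$, and a) follows from Lemma 1.

b) We use induction on $s$. The earlier steps decreased $v_i$ for $j<i\le n$. Hence $v_i^s\le\eta N$ for $j\le i\le n+1$, and also $v_j^{s+1}\le\eta N$. By (13), $|u_i^s-1|\le\eta$ for $i\ge j$. Write $x=x^{s+1}$. If $i\ge j$ and $|x_i|>1/4$, then
$$k_i^s|c_i(x)|\ge(4/5)^\alpha nN/2\ge1.$$

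Suppose that $x_i>1/4$ for some $i\ge j$, and take the smallest such $i$. Then $u_i^{s+1}\le(1+\eta)h(1)<1-\eta$, and (13) gives $v_i^{s+1}>\eta N$. So $i>j$ and $v_i$ has increased. This means $c_{n+i}(x)<0$, i.e. $x_{i-1}>x_i+1$, contrary to the choice of $i$.

Suppose that $x_i<-1/4$ for some $i\ge j$, and take the largest such $i$. Then $u_i^{s+1}\ge(1-\eta)h(-1)>1+\eta$, and (13) gives $v_{i+1}^{s+1}>\eta N$. So $i<n$ and $v_{i+1}$ has increased. This means $x_{i+1}<x_i-1$, again a contradiction.

Thus $|x_i|\le1/4$ for $i\ge j$, which gives $c_{n+i}(x)\ge n$ for $i>j$. ∎

*Proof of Theorem 1.* We take $n_0$ so large that every $n\ge n_0$ satisfies
$$n\ge\max\{K,\ C_0,\ C_0^{2/\gamma},\ \eta^{-1},\ 2(5/4)^\alpha\},\qquad \gamma n\ge\ln(nC_0),$$
and also $n^\alpha\ge2$ if $\alpha>0$. We will have $p\ge1$, so Lemma 2 applies.

Let $1\le s\le T_n$. Then $x_n^s\le1/4$, so
$$\sum_{i=1}^nc_{n+i}(x^s)=2n(x_n^s-1)\le-3n/2.$$
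By (13), $u_n^s\ge3/4$, so $\Delta_s\ge u_n^sc_n(x^*)\ge nN$. Thus (15) holds up to $T_n$. It remains to bound $T_n$ from below, and we may assume that it is finite.

*Recursions for one multiplier.* Put $\kappa_s=\log_n(nk_s)$. By (14),
$$1\le\kappa_s\le s+2,\qquad\kappa_{s+1}\le\kappa_s+1.$$
For a multiplier $v_i$ put $\ell_s=-\log_nv_i^s$. Then $\ell_0=0$, and the scaling parameter of this multiplier is $k_sn^{\alpha\ell_s}$. Let $\beta_1=3\beta+1$. Lemma 2a), A4 and $\log_n(2n^2k_s)\le3\kappa_s$ give, for all $s$,
$$\ell_{s+1}\ge\ell_s-\alpha\beta\max\{\ell_s,0\}-\beta_1\kappa_s.\tag{16}$$

If $i=j+1$ and $s<T_j$, then $\ell_s\ge0$ by Lemma 2b), and the argument of $h$ in (8) is at least $nk_sn^{\alpha\ell_s}$. So A3 gives
$$\ell_{s+1}\ge(1+\alpha\gamma)\ell_s+\gamma\kappa_s/2.\tag{17}$$
Under A5 we obtain in the same way
$$\ell_{s+1}\ge\ell_s+k_sn^{\alpha\ell_s}.\tag{18}$$

*The first stage.* Let $T_*$ be a large integer. The requirements placed on it below involve neither $n$ nor $N$. For $v_1$, inequality (16) gives
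$$\ell_{s+1}\ge\min\{\ell_s,0\}-\beta_1(s+2),$$
hence $\ell_s\ge-2\beta_1s^2$. Take $p\ge2\beta_1T_*^2+1$. Then $v_1^s\le n^{p-1}\le\eta N$ for $s\le T_*$. So $T_j\ge T_1\ge T_*$ for all $j$.

From now on $\ell_s$ refers to $v_{j+1}$, and we write $T=T_j$ and $T'=T_{j+1}$.

*Statement 1) for $\alpha=0$.* Let $\Lambda(t)=\sum_{s<t}\kappa_s$. Since $v_{j+1}^{T'+1}>1$, inequalities (17) and (16) give
$$0>\ell_{T'+1}\ge\frac\gamma2\Lambda(T)-\beta_1\big(\Lambda(T'+1)-\Lambda(T)\big).$$
So $\Lambda(T'+1)\ge(1+2\xi)\Lambda(T)$, where $\xi=\gamma/(4\beta_1)$.

For $1\le d\le T'$ we have $\kappa_{T'}\le\kappa_{T'-d}+d\le(d+1)\kappa_{T'-d}$. Therefore
$$\Lambda(T')\ge\kappa_{T'}\sum_{d=1}^{T'}(d+1)^{-1}.$$
For large $T_*$ this gives $\Lambda(T'+1)\le(1+\xi)\Lambda(T')$. Hence $\Lambda(T_{j+1})\ge q^2\Lambda(T_j)$ with $q^2=(1+2\xi)/(1+\xi)$. Finally, $\Lambda(T_1)\ge T_*\ge2q^2$ and $\Lambda(T_n)\le2T_n^2$, so $T_n\ge q^n$.

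*A recovery estimate.* Put $\theta=1-\alpha\beta\in(0,1]$. For every integer $r\ge1$,
$$\theta^r\ell_T\ge\beta_1r(T+r+1)\quad\Longrightarrow\quad T'\ge T+r.\tag{19}$$
Indeed, under this hypothesis (16) and induction on $d$ give
$$\ell_{T+d}\ge\theta^d\ell_T-\beta_1d(T+r+1)\ge0,\qquad0\le d\le r.$$

*Statement 1) for $\alpha>0$.* By (17),
$$\ell_T\ge\frac\gamma2(1+\alpha\gamma)^{T-1}.\tag{20}$$
Choose $\rho>0$ with $\theta^\rho(1+\alpha\gamma)>1$. For large $T_*$, (19) applies with $r=\lceil\rho T\rceil$. So $T_{j+1}\ge(1+\rho)T_j$, and $T_n\ge(1+\rho)^n$.

*Statement 2).* In both cases $\theta=1$. By (20) in the first case and (18) in the second, $\ell_T\ge c\,q_1^T$ with constants $c>0$ and $q_1>1$. For large $T_*$, (19) applies with $r=\lceil q_1^{T/3}\rceil$. So $T_{j+1}\ge q_1^{T_j/3}$.

Choose $\sigma\ge1$ with $q_1^{\sigma/3}\ge2\sigma$, and take $T_*\ge2\sigma$. Induction gives $T_j\ge\sigma\,\mathrm{tow}(j)$.

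*Statement 3).* By (18), $\ell_{s+1}\ge2^{\ell_s}$ for $s<T$. Hence
$$\ell_T\ge\mathrm{tow}(T-1)=2^{2^r},\qquad r=\mathrm{tow}(T-3)\ge T-3.$$
For large $T_*$, (19) applies with this $r$. So $T_{j+1}-3\ge\mathrm{tow}(T_j-3)$. With $T_*\ge5$ we obtain $T_j-3\ge\mathrm{pen}(j)$. ∎

*Remark 1.* The problem $\mathcal P_{n,N}$ is well conditioned in the sense of (5). Its basic points are integer vectors in $[-n,n]^n$, so (4) holds with $\delta=1$ and $\Gamma=2n^2N$. Up to row scaling, $A$ is a network matrix. Each circuit can therefore be scaled so that $N\zeta_i,\zeta_{n+i}\in\{0,\pm1\}$. Then $(b,\zeta)$ is an integer, so (3) holds with $\delta=1$. Also $\Delta_0=n^2(n+1)N$. For $N=n^p$ we obtain $L=O(\log n)$.

*Remark 2.* Every run in Theorem 1 converges. By (13), for each $i$ at least one of $\bar u_i,\bar v_i$ is positive. The corresponding $n$ constraints form a nonsingular triangular system, so (12) shows that $x^s$ tends to a point $\bar x$ complementary to $\bar\lambda$. If $c_i(\bar x)<0$, then $\lambda_i^s$ eventually increases and $\bar\lambda_i>0$, which contradicts complementarity. Hence $(\bar x,\bar\lambda)$ is the optimal pair.

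## 6. Upper bound for the number of steps

In this section and the next, the constants in $O(\cdot)$ depend only on $\psi$ and $\alpha$.

**Theorem 2.** *Let $\psi$ satisfy A1–A4 and let $\alpha\beta\ge1$. There is $k^*=2^{O(L)}$ such that, whenever $k_s\ge k^*$ and $\Delta_s>0$,*
$$\Delta_{s+1}\le\frac{2m\Gamma}\delta\,\Delta_s\;h\!\left(\delta k_s\Big(\frac\delta{2\Delta_s}\Big)^\alpha\right).\tag{21}$$
*If $k_s\ge\min\{2^s,k^*\}$ for all $s$ and $0<\varepsilon\le1/4$, then $\Delta_s\le\varepsilon$ after*
$$O(L+\log\log\varepsilon^{-1})$$
*steps. Under A5 the number of steps is $O(L+\log^*\varepsilon^{-1})$.*

*Proof.* Put $D=2m\Gamma/\delta$ and
$$\tau=\max\Big\{C_0^{1/\beta},\ (2C_0D)^{1/\gamma},\ \gamma^{-1}\big(\ln(C_0D)+\alpha^{-1}\big)\Big\},\qquad k^*=\tau(2R)^\alpha/\delta.$$
Let $k_s\ge k^*$. Then $\delta k_i^s\ge\tau\ge1$ for all $i$, and $h(\tau)\le1/2$ by A3.

Suppose that $c_i(x^{s+1})\le-\delta$. Using A4, $\lambda_i^s\le2R$ and $\alpha\beta\ge1$, we obtain
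$$\lambda_i^{s+1}\ge C_0^{-1}(\delta k_s)^\beta(\lambda_i^s)^{1-\alpha\beta}\ge2RC_0^{-1}\tau^\beta\ge2R.$$
This contradicts Lemma 1. By (10) the basic point $\hat x$ is therefore feasible, and the left side of (11) is at least $\Delta_{s+1}$.

If $c_i(x^{s+1})\ge\delta$, then $\lambda_i^{s+1}\le\lambda_i^s/2$, so $\lambda_i^s\le2\Delta_s/\delta$ by (9). Also
$$\lambda_i^{s+1}\le\lambda_i^s\,h\big(\delta k_s(\lambda_i^s)^{-\alpha}\big),$$
and the right side increases with $\lambda_i^s$. So (11) gives (21).

Put $w_s=\delta R/\Delta_s\ge1$. From (21) and A3,
$$w_{s+1}\ge\frac{w_s}{D\,h(\tau w_s^\alpha)}\ge2w_s^{1+\alpha\gamma}.$$
Under A5 we have $\ln w_{s+1}\ge\gamma\tau w_s^\alpha-\ln(C_0D)\ge w_s^\alpha/\alpha$, i.e.
$$w_{s+1}^\alpha\ge\exp(w_s^\alpha).$$
The condition $k_s\ge k^*$ holds after $O(L)$ steps, and $\Delta_s\le\varepsilon$ as soon as $w_s\ge2^L/\varepsilon$. The two recursions give the two bounds. ∎

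For LS with a quadratic branch, $\alpha=1$ and a fixed $k\ge k^*$, inequality (21) gives
$$\Delta_{s+1}\le2D\,\Delta_s\exp\big(-k\delta^2/(2\Delta_s)\big)$$
from the first step on. Thus the quadratic rate of [13, Theorem 6] can be replaced by an exponential one, and dual uniqueness is not needed.

## 7. Nonlinear rescaling vs. smoothing

We call the pair $(\psi,\alpha)$ *polynomial* if, for $k_s=2^s$ and every LP satisfying A and B, the number of steps needed to reach $\Delta_s\le\varepsilon$ is bounded by a polynomial in $m$, $L$ and $\log\varepsilon^{-1}$.

The Hessian of the function minimized in (7) is
$$k_s\,A^T\operatorname{diag}\Big((\lambda_i^s)^{1-\alpha}\,\big|\psi''(k_i^sc_i(x))\big|\Big)A.$$
We say that the pair has *bounded curvature* if $\lambda^{1-\alpha}|\psi''(t)|$ is bounded for $0<\lambda\le1$ and $t\in\mathbb R$. This is the counterpart of the bounded Hessian of the Quadratic Augmented Lagrangian.

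**Theorem 3.** *Let $\psi$ satisfy A1–A4 and let $\alpha\ge0$.*

1) *The pair $(\psi,\alpha)$ is polynomial if and only if $\alpha\beta\ge1$.*

2) *It is polynomial and has bounded curvature if and only if $\alpha=\beta=1$ and $\psi''$ is bounded.*

*Proof.* Statement 1) follows from Theorems 1 and 2 and Remark 1. Bounded curvature means that $\alpha\le1$ and $\psi''$ is bounded. The latter implies $\beta\le1$, so 2) follows from 1). ∎

The smoothing (penalty) method based on the same transformation keeps the weights equal to $e$. It computes
$$x(k)=\operatorname{argmin}_x\mathcal L(x,e,ke),\qquad\lambda_i(k)=h(kc_i(x(k)))$$
for $k=1,2,4,\dots$, and uses $\lambda(k)$ only as a dual estimate.

**Proposition 1.** *Let $\psi$ satisfy A1–A4 with $\beta>0$, and let B hold with $\lambda^0=e$. Then $\Delta(\lambda(k))\le\varepsilon$ after $O(L+\log\varepsilon^{-1})$ minimizations, for $0<\varepsilon\le1/4$.*

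*Proof.* The pair $(x(k),\lambda(k))$ is the first NR iterate for $k_0=k$, so Lemma 1 applies. Let $\delta k>(C_0R)^{1/\beta}$. By A4, $c_i(x(k))\le-\delta$ would imply $\lambda_i(k)>R$. Hence $\hat x$ is feasible, and (11) gives
$$\Delta(\lambda(k))\le m\Gamma h(\delta k)\le m\Gamma C_0(\delta k)^{-\gamma}.\qquad∎$$

Theorems 1 and 2, Remark 1 and Proposition 1 give Table 1 and the comparison that follows it.

*Remark 3.* The exponential transformation without a branch violates A4. With common scaling it is a Bregman proximal method, and $\Delta_s$ is at most the entropy distance between $\lambda^*$ and $\lambda^0$ divided by $\sum_{r<s}k_r$ [7]. With $k_s=2^s$ it therefore solves $\mathcal P_{n,n^p}$ in $O(\log(n/\varepsilon))$ steps. Attaching a quadratic branch, without changing the scaling, raises this number to at least $\mathrm{tow}(n)$.

## 8. Convergence and asymptotic rate of convergence

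No growth condition is assumed in this section. We exclude the trivial case $\Delta_0=0$, in which $c(x^*)=0$ and the first step finds $x^*$. Then $\Delta_s=(c(x^*),\lambda^s)>0$ for all $s$. Let
$$I_+=\{i:\bar\lambda_i>0\},\qquad I_0=\{i:\bar\lambda_i=0\}.$$
By (12), each limit point $\bar x$ of the bounded sequence $\{x^s\}$ satisfies $c_i(\bar x)=0$ for $i\in I_+$. So $I_0\ne\emptyset$, since otherwise we would have $\Delta_0=0$.

**Theorem 4.** *Let $\alpha>0$ and let $\psi$ satisfy A1, A2 and A6. Then $\bar\lambda\in L^*$, and there is $C\ge1$, depending on the problem and the run, such that for all large $s$*
$$C^{-1}\Delta_s\,h(Ck_s\Delta_s^{-\alpha})\le\Delta_{s+1}\le C\Delta_s\,h(C^{-1}k_s\Delta_s^{-\alpha}),\tag{22}$$
$$\operatorname{dist}(x^{s+1},X^*)\le C\Delta_s/k_s.\tag{23}$$

*Proof.* Put $\mu_s=\max_{i\in I_0}\lambda_i^s$, so that $\mu_s\to0$. For large $s$ we have $|c_i(x^{s+1})|<\delta$ on $I_+$. Then $c_i(\hat x)=0$ on $I_+$ by (10), so $(a,\hat x)=(b,\bar\lambda)$. Statement 1) of Lemma 1 and (11) give the right inequality in
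$$\mu_sh(\Gamma k_s\mu_s^{-\alpha})\le\mu_{s+1}\le\frac{m\Gamma}\delta\,\mu_sh(\delta k_s\mu_s^{-\alpha}).\tag{24}$$
The left inequality follows from $\|c(x^{s+1})\|\le\Gamma$.

We claim that $c_i(x^{s+1})>0$ for $i\in I_0$ and all large $s$. Choose $Q>1$ so that $\omega=\delta Q^\alpha/\Gamma$ satisfies
$$\omega\ge1,\qquad(m\Gamma/\delta)C_0\omega^{-\gamma}\le1.$$
For large $r$ we have $t_r=\Gamma k_r(Q\mu_r)^{-\alpha}\ge1$. Then (24) and A6 give
$$\mu_{r+1}\le(m\Gamma/\delta)\mu_rh(\omega t_r)\le\mu_rh(t_r).$$

Fix $i\in I_0$, and let $d(s)$ be the least integer $d\ge0$ with $\lambda_i^s\ge Q\mu_{s+d}$. It is finite because $\mu_r\to0$, and it is positive because $Q>1$. Let $s$ be large and $r=s+d(s)$. Since $k_s\le k_r$,
$$\lambda_i^{s+1}\ge\lambda_i^s\,h\big(\Gamma k_s(\lambda_i^s)^{-\alpha}\big)\ge Q\mu_rh(t_r)\ge Q\mu_{r+1}.$$
Hence $d(s+1)\le d(s)$. If $c_i(x^{s+1})\le0$, then $\lambda_i^{s+1}\ge\lambda_i^s\ge Q\mu_r$, so $d(s+1)\le d(s)-1$. This can happen only finitely many times, which proves the claim.

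Every limit point $\bar x$ is therefore feasible and complementary to $\bar\lambda$, so both are optimal. Now
$$\delta\mu_s\le\Delta_s=(c(\bar x),\lambda^s)\le m\Gamma\mu_s,$$
and (24) gives (22).

The set $X^*$ is defined by $c_i=0$ on $I_+$ and $c_i\ge0$ on $I_0$. By Hoffman's lemma [8], the distance to $X^*$ is at most a constant times the largest violation of this system. The claim, (12) and (9) then give (23). ∎

For LS with $\alpha=1$ and fixed $k$, with or without a branch, (22) says that $\ln\Delta_{s+1}^{-1}$ has exact order $\Delta_s^{-1}$. The proof also shows that $\liminf_sk_i^sc_i(x^{s+1})\ge0$ for all $i$. So on LP the branch is used only finitely many times, as asserted in [13, Remark 2]. By Theorem 1, removing it can nevertheless cost $\mathrm{pen}(n)$ steps.

For common scaling we use induction on the number of multipliers.

**Lemma 3.** *Let $W\subset\mathbb R^m$ be a subspace and $w\in\mathbb R^m$. Let $y^s\in W\cap\mathbb R^m_{++}$, and let $\{g^s\}$ be a bounded sequence such that*
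$$y_i^{s+1}=y_i^sh(g_i^s),\qquad\sum_s\operatorname{dist}(g^s,w+W^\perp)<\infty.$$
*Then $\sum_s\|g^s-\bar g\|<\infty$ for some $\bar g$.*

*Proof.* We use induction on $m$. Choose $r^s$ with $g^s-r^s\in w+W^\perp$ and $\sum_s\|r^s\|_1<\infty$. Put $\pi^s=y^s/\|y^s\|_1$ and define $\sigma_s$ by
$$h(\sigma_s)=\sum_i\pi_i^sh(g_i^s).$$
The sequence $\sigma_s$ is bounded, and $\pi_i^{s+1}=\pi_i^sh(g_i^s)/h(\sigma_s)$. Let $z=\pi^{s+1}-\pi^s$. By A2, $z_i$ has the sign of $\sigma_s-g_i^s$, and with $C$ independent of $s$,
$$C^{-1}\pi_i^s|g_i^s-\sigma_s|\le|z_i|\le C|g_i^s-\sigma_s|.\tag{25}$$

Decompose $z$ into at most $m$ conformal circuits $\zeta$ of $W\cap e^\perp$. Each satisfies
$$0<\sum_i|g_i^s-\sigma_s|\,|\zeta_i|=-(g^s,\zeta)=-(w,\zeta)-(r^s,\zeta).$$
There are finitely many normalized circuits and $r^s\to0$. So $(w,\zeta)\le0$ for large $s$.

If $(w,\zeta)<0$, then $\|\zeta\|\le-C'(w,\zeta)$ with a fixed $C'$. If $(w,\zeta)=0$, take $i$ with $|\zeta_i|=\|\zeta\|$. The last display gives $|g_i^s-\sigma_s|\le\|r^s\|_1$, so $\|\zeta\|\le|z_i|\le C\|r^s\|_1$ by (25). Adding these estimates, we obtain
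$$\|\pi^{s+1}-\pi^s\|\le C'(w,\pi^s-\pi^{s+1})+Cm\|r^s\|_1.$$
Hence $\sum_s\|\pi^{s+1}-\pi^s\|<\infty$, and $\pi^s\to\bar\pi\in W$.

Let $S\ne\emptyset$ be the support of $\bar\pi$, and put $\bar\sigma=(w,\bar\pi)$. By (25), $\sum_s|g_i^s-\sigma_s|<\infty$ for $i\in S$. Also
$$\sigma_s-\bar\sigma=(r^s,\bar\pi)-\sum_{i\in S}\bar\pi_i(g_i^s-\sigma_s).$$
So $\sum_s|g_i^s-\bar\sigma|<\infty$ for $i\in S$. If $S$ contains all indices, as it does for $m=1$, the proof is complete.

Otherwise let $J$ be the complement of $S$. The affine set
$$G=\{g\in w+W^\perp\mid g_i=\bar\sigma,\ i\in S\}$$
contains the limit points of $\{g^s\}$, so it is nonempty. The residuals of its defining equations at $g^s$ are summable, hence $\sum_s\operatorname{dist}(g^s,G)<\infty$. The projection of $G$ on the coordinates $J$ is a translate of $(W_J)^\perp$, where $W_J$ is the projection of $W$. The induction hypothesis now applies to $y_J^s$ and $g_J^s$. ∎

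**Theorem 5.** *Let $\alpha=0$ and $k_s=k>0$ for all $s$, and let $\psi$ satisfy A1 and A2. Then $(x^s,\lambda^s)$ converges to a strictly complementary optimal pair $(\bar x,\bar\lambda)$, and*
$$\lim_{s\to\infty}\Delta_{s+1}/\Delta_s=h(k\sigma),\qquad\sigma=\min\{c_i(\bar x)\mid c_i(\bar x)>0\}.$$

*Proof.* Let $\bar x$ be a limit point of $\{x^s\}$. By (12) and (9), the numbers
$$(a,x^{s+1}-\bar x)=(\bar\lambda,c(x^{s+1}))$$
are absolutely summable. Put $W=\{\lambda\mid A^T\lambda\in\mathbb Ra\}$, so that $W^\perp=\{Ar\mid(a,r)=0\}$. Lemma 3 applies with $y^s=\lambda^s$, $g^s=kc(x^{s+1})$ and $w=kc(\bar x)$. Since $\operatorname{rank}A=n$, it gives $\sum_s\|x^s-\bar x\|<\infty$.

The function $\ln h$ is locally Lipschitz. So by (8), the ratio $\lambda_i^s/h(kc_i(\bar x))^s$ has a finite positive limit for each $i$. The multipliers are bounded, hence $c(\bar x)\ge0$, and $\bar\lambda_i>0$ exactly when $c_i(\bar x)=0$. The rate follows from $\Delta_s=(c(\bar x),\lambda^s)$. ∎

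## 9. Concluding remarks

The two tails of the transformation play different roles on LP. The decay of $\psi'$ determines the asymptotic rate. The growth of $\psi'$, together with the scaling rule, determines whether a very small multiplier can recover at once when its constraint is violated. When it cannot, faster decay improves the asymptotic rate but also gives a larger lower bound in Theorem 1.

Our bounds count exact minimizations, so Theorem 2 does not bound the number of Newton steps. Theorem 1 does not cover inexact minimization, safeguards that keep the multipliers away from zero, or rules that increase the scaling parameters of selected constraints only. We have also not determined the exact worst case for $\alpha\beta<1$, or proved convergence on every LP for common scaling with $k_s\to\infty$.
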